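\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Sharp Age of Information Regret Bounds for Multi-Pair Scheduling with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which $M$ sources with random packet arrivals share time-varying channels, and $p$ source-channel pairs are scheduled in each slot. We determine the worst-case cost, in Age of Information (AoI), of a given channel regret $G$. Let the arrival and success probabilities be at least $\lambda$ and $\mu$, and put $A=M/(p\mu)$ and $\kappa=1/\min\{\lambda,\mu\}$. We construct one source policy under which every channel policy has AoI regret between $G$ and $\mathcal{O}(A(A+\kappa\ln(eM^2T/G))G)$ over $T$ slots. No gap between the channels is needed, and the upper bound is attained up to an absolute constant. The logarithm is necessary even for one source, so the previously stated proportionality between AoI regret and the number of sub-optimal channel choices fails in general. We restore it for every $p$ when the channel feedback is used with a lag of order $\ln\ln t$, and show that this order cannot be reduced.
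\end{abstract}

\begin{IEEEkeywords}
Age of Information, contextual bandit, multi-channel scheduling, regret
\end{IEEEkeywords}

\section{Introduction}
Remote monitoring and control depend on recent measurements, which often reach the destination over shared and unreliable links. The Age of Information (AoI) \cite{Kaul} measures how old these measurements are, and it has become a standard objective for wireless scheduling.

When the channel statistics are known, greedy, index and Max-Weight rules come with performance guarantees \cite{Kadota18,Kadota21}. Under random packet arrivals, however, no explicit form of the optimal schedule is known.

When the statistics must be learned, channel selection becomes a bandit problem \cite{Fatale}, and bandit guarantees have to be converted into AoI guarantees. Let $R$ be the AoI regret and $K$ the number of sub-optimal channel choices. Atay, Kadota and Modiano \cite{Atay} state that $R=\Theta(\E[K])$ for stationary channels and one pair per slot. Chen, Wang, Wang and Song \cite[Theorem 1]{Chen} allow side information and $p$ pairs per slot. They state that $R=\Theta(\E[K])$ for $p=1$ under a gap condition, and that $R=\mathcal{O}(\E[K])$ for $p>1$, where they give no lower bound. Both works assume that one source policy is optimal for all channel policies.

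The closest recent work is by Wang, Zhang, Cheng and Zhao \cite[Lemmas 3 and 4]{Wang}, who compare $R$ with the channel regret $G$. For $M$ sources, $p=1$ and a fresh packet in every slot, they obtain $R=\Omega(M^2G)$ and, under Max-Age scheduling, $R=\mathcal{O}(M(M+\ln T)G)$. Their argument uses the pathwise optimality of Max-Age, which is lost under random arrivals. Their bounds also leave open whether the logarithm is needed.

In this paper we treat every $p$, with random arrivals and no gap condition. First, we prove lower and upper bounds on $R$ in terms of $G$, which include a lower bound for $p>1$. Second, we show that the upper bound is sharp jointly in all of its parameters. Third, we show that the bound $R=\mathcal{O}(\E[K])$ of \cite{Atay,Chen} is false for general channel policies, and we find the order of the feedback lag that makes it true. The main tools are a randomized repair rule for missed deliveries and an exponential tail bound for the ages under the optimal schedule.

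\section{Problem Formulation}
\subsection{System Model}
There are $M$ sources, $N$ channels and slots $t=1,\dots,T$. Each source stores only its newest packet. At the start of a slot, the scheduler observes the arrivals and the side information. Neither is affected by scheduling. Let $\mathcal{E}_t$ be their history up to slot $t$. We assume the following.
\begin{itemize}
\item Given $\mathcal{E}_{t-1}$, each source generates a packet in slot $t$ with probability at least $\lambda>0$.
\item The reliability $\mu_n(t)$ of channel $n$ is a function of the side information up to slot $t$, and $\mu_n(t)\ge\mu>0$.
\item Channel $n$ is ON if $U_n(t)\le\mu_n(t)$, and OFF otherwise. The vectors $(U_1(t),\dots,U_N(t))$ are i.i.d.\ over time and independent of $\mathcal{E}_T$. Their coordinates are exchangeable and uniform on $[0,1]$.
\end{itemize}
The side information may be any process, including a deterministic sequence. We call the network \emph{standard} if the $U_n(t)$ are independent and the arrivals are Bernoulli($\lambda$), independent across sources and slots and independent of the side information. This is the setting of \cite{Chen}.

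Fix $p\le\min\{M,N\}$. In each slot a \emph{channel policy} selects $p$ channels, a \emph{source policy} assigns $p$ distinct sources to them, and the $p$ outcomes are observed. A source with nothing to send transmits a dummy packet, as in \cite{Atay}. Both policies are causal and may be randomized. A source is \emph{served} if it is assigned to an ON channel.

\subsection{Age of Information}
Let $\tau_m(t)$ be the age of the newest packet of source $m$, and let $x_m(t)$ be its AoI at the end of slot $t$, with $x_m(0)=\tau_m(0)=0$. The AoI before transmission is $h_m(t)=x_m(t-1)+1$. Then $x_m(t)=\tau_m(t)$ if $m$ is served, and $x_m(t)=h_m(t)$ otherwise.

Define the \emph{gain} $z_m(t)=h_m(t)-\tau_m(t)$ and the \emph{backlog} $y_m(t)=x_m(t)-\tau_m(t)$. With $\xi_m(t)=\tau_m(t-1)+1-\tau_m(t)\ge0$, we have
\begin{equation}\label{Eq:dyn}
\begin{split}
z_m(t)&=y_m(t-1)+\xi_m(t),\\
y_m(t)&=z_m(t)\,\mathbb{I}\{m\text{ is not served in slot }t\}.
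\end{split}
\end{equation}
Source $m$ is \emph{nonempty} if $z_m(t)\ge1$. We write $|y|=\sum_my_m$.

\subsection{Optimization Problem}
Let $\pi^\star$ minimize the expected total AoI among all causal joint policies, with full knowledge of the statistics. A star marks its trajectory. Since $\tau_m(t)$ does not depend on the policy, the AoI regret is
\begin{equation}
R(T)=\E\sum_{t,m}\big(x_m(t)-x_m^\star(t)\big)=\E\sum_{t}\big(|y(t)|-|y^\star(t)|\big).
\end{equation}

Let $\mu_{(k)}(t)$ be the $k$-th largest reliability among all channels, and $\nu_k(t)$ the $k$-th largest among the selected ones. Put $\delta_k(t)=\mu_{(k)}(t)-\nu_k(t)\ge0$ and $\delta(t)=\sum_{k\le p}\delta_k(t)$. Let $p(t)$ be the smaller of $p$ and the number of nonempty sources. The \emph{channel regret} $G$ and the usual bandit regret $\bar G$ are
\begin{equation}
G=\E\sum_{t=1}^T\sum_{k=1}^{p(t)}\delta_k(t),\qquad \bar G=\E\sum_{t=1}^T\delta(t).
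\end{equation}
Thus $G\le\bar G\le pT$, and $G$ does not charge for exploration with spare channels. Let $K(T)$ count the slots with $\delta(t)>0$, that is, the slots in which the selected set is sub-optimal.

\begin{rem}
Like the optimal source policy in \cite{Atay,Chen}, our source policy is designed for the true statistics. It can therefore evaluate the reliabilities and simulate $\pi^\star$. The results measure the cost of channel selection, and we make no claim about computing or learning $\pi^\star$.
\end{rem}

\section{Problem Resolution}
\subsection{AoI Regret Bound}
Put $A=M/(p\mu)$, $\kappa=1/\min\{\lambda,\mu\}$, and
\begin{equation}
\Phi(g)=A\left(A+\kappa\ln\frac{eM^2T}{g}\right)g,\qquad\Phi(0)=0.
\end{equation}
The function $\Phi$ is increasing on $[0,M^2T]$.

\begin{theorem}\label{Thm:main}
For every $p$, every $T$ and every channel policy, age-dependent or not, the following hold.
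\begin{enumerate}
\item[(a)] Under any source policy, $R(T)\ge G$. If $\lambda=1$, then also
\begin{equation}\label{Eq:sat}
R(T)\ge\left(\frac{M-p}{2p}\right)^2(G-3M).
\end{equation}
\item[(b)] Under the source policy of Algorithm \ref{alg}, for an absolute constant $C$,
\begin{equation}\label{Eq:main}
G\le R(T)\le C\,\Phi(G).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{App:pre}--\ref{App:up}. The upper bound combines three estimates. Algorithm \ref{alg} misses at most $4G$ deliveries of $\pi^\star$ in expectation. Each miss is repaired within $6A$ slots in expectation. Until then it costs the gain of the missed delivery in each slot, and the gains under $\pi^\star$ have an exponential tail of scale $\kappa$ beyond $\mathcal{O}(A+\kappa\ln(eM))$.
\end{IEEEproof}

The next theorem shows that no term of $\Phi$ can be reduced.

\begin{theorem}\label{Thm:tight}
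Let $p\le M$, $N\ge2p$, $\lambda\in(0,1]$ and $\mu\le1/4$. There is $\varepsilon>0$, depending only on these parameters, with the following property. Whenever $1\le g\le\varepsilon T$, there are a network with these parameters and a channel policy such that, under every source policy,
\begin{equation}
G=g\quad\text{and}\quad R(T)\ge\Phi(g)/128.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App:tight}.
\end{IEEEproof}

\begin{rem}
For $p=\lambda=1$, the upper bound has order $M\mu^{-2}(M+\ln(eT/G))G$. This refines the rate in \cite{Wang}, and \eqref{Eq:sat} extends their lower bound to every $p$. The examples in Theorem \ref{Thm:tight} use simultaneous arrivals and a common fading variable. For $p=\lambda=1$ they are equivalent to standard networks. For other parameters, sharpness refers to the full model of Section II.
\end{rem}

\subsection{Source Policy}
The upper bound arguments in \cite{Atay,Chen} copy the source choices of $\pi^\star$. A source whose delivery fails must then wait until $\pi^\star$ returns to it. Algorithm \ref{alg} also follows a virtual copy of $\pi^\star$, but it lets such a source take the place of another at a random time. The displaced source may in turn displace a third. The randomization keeps these chains short, in the spirit of memoryless paging algorithms \cite{RS}.

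We call a source \emph{cleared} in slot $t$ if $y_m(t)=0$ in the real network. We call it \emph{missed} if it is served in the virtual network and is not cleared.

\begin{algorithm}
\caption{Source policy with randomized repair}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: no source is marked.
\FOR{$t=1,\dots,T$}
\STATE Receive the $p$ channels selected by the channel policy.
\STATE Let $j_k$ be the source that the virtual $\pi^\star$ assigns to the $k$-th best channel, called \emph{rank} $k$.
\STATE With probability $1/6$, draw a uniform list $u_1,\dots,u_p$ of distinct sources and let $u_k$ \emph{claim} rank $k$. Otherwise there are no claims.
\STATE Give each rank claimed by a marked source to that source. Give each other rank $k$ to $j_k$, unless $j_k$ already holds a rank. Fill the remaining ranks with unassigned sources.
\STATE Give the best selected channels to the nonempty holders, in order of rank. Give the rest to the empty holders.
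\STATE Transmit, and advance the virtual network by the coupling of Definition \ref{Def:couple}, listing the real channels by the ranks of their holders.
\STATE Mark the missed sources and unmark the cleared ones.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Age-Independent Policy}
A channel policy is \emph{age-independent} if it uses only the side information, its past choices and outcomes, and private randomness. Let $R^\circ(T)$ be the infimum of its AoI regret over all source policies. This is the regret under the optimal source policy whenever one exists.

\begin{cor}\label{Cor}
In a standard network, let $\beta=\Prob(\mathrm{Bin}(M,\lambda)\ge p)$. Every age-independent channel policy satisfies
\begin{equation}
\beta\bar G\le R^\circ(T)\le C\,\Phi(\bar G).
\end{equation}
If $\delta(t)\ge\Delta$ whenever $\delta(t)>0$, then
\begin{equation}
\beta\Delta\,\E[K(T)]\le R^\circ(T)\le C\,\Phi\big(p\,\E[K(T)]\big).
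\end{equation}
\end{cor}
\begin{IEEEproof}
Here $\bar G$ does not depend on the source policy. With probability $\beta$, independently of $\delta(t)$, at least $p$ sources generate a packet in slot $t$, and then $p(t)=p$. Hence $\beta\bar G\le G\le\bar G$. Apply Theorem \ref{Thm:main}, and then use $\Delta\E[K(T)]\le\bar G\le p\E[K(T)]$.
\end{IEEEproof}

\begin{rem}
Suppose that $\mu_n(t)=\bm b_n(t)^{\top}\bm\theta$, with features and parameter of bounded norm in $\mathbb{R}^d$. By \cite[Theorem 3]{Takemura}, C$^2$UCB selects $p$ channels per slot with $\sum_t\delta(t)=\tilde{\mathcal{O}}(d\sqrt{pT}+dp)$ with probability $1-1/T$. Corollary \ref{Cor} gives $R^\circ(T)=\tilde{\mathcal{O}}(A(A+\kappa)(d\sqrt{pT}+dp))$. A bound in terms of $K$ cannot give this, because near ties can make $K$ linear in $T$.
\end{rem}

The logarithm in $\Phi$ appears because a channel policy can make its errors just after long runs of failures, when the ages are large. A short delay in the feedback removes this effect. Put $\ell_t=\lfloor c\ln\ln(t+2)\rfloor$. We say that a policy has \emph{lag coefficient} $c$ if its choice in slot $t$ depends only on the side information, private randomness, and the choices and outcomes of the slots before $t-\ell_t$.

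\begin{theorem}\label{Thm:lag}
Consider standard networks.
\begin{enumerate}
\item[(a)] There are $c_1$ and $C_1$, depending only on $M,p,\lambda,\mu$, such that every policy with lag coefficient $c_1$ satisfies
\[
\beta\bar G\le R^\circ(T)\le C_1(\bar G+1).
\]
\item[(b)] Let $M=p=1$ and $\lambda\in(0,1]$, and take two channels with reliabilities $1/2$ and $1/4$. For each $c\in[0,1]$, some policy with lag coefficient $c$, not depending on $T$, has $\E[K(T)]=\Omega(\sqrt T)$ and
\[
R^\circ(T)=\Omega\big((\ln T)^{1-c\ln2}\,\E[K(T)]\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App:lag}.
\end{IEEEproof}

Under the gap condition, part (a) gives $R^\circ(T)=\Theta(\E[K(T)])$ for every $p$, provided that $\E[K(T)]$ is bounded away from zero. Part (b) with $c=1$ shows that the order $\ln\ln t$ is necessary.

\begin{rem}
Part (b) with $c=0$ contradicts the upper bounds of \cite[Theorem 1]{Chen} and \cite[Proposition 3]{Atay} in the generality stated there. The proof in \cite{Chen} takes the expectations of the error indicator and of the current age separately, although the two can be correlated. Our example does not contradict the rates claimed for the particular algorithms in those papers.
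\end{rem}

\section{Conclusion}
We have determined the worst-case AoI cost of channel regret, up to an absolute constant, for any number of scheduled pairs and random arrivals. The cost contains a logarithmic factor, which a feedback lag of order $\ln\ln t$ removes. It remains open to find the sharp coefficients within standard networks for all parameters, and to reach them with a source policy that does not know the statistics.

\appendices
\section{Preliminaries}\label{App:pre}
We use a multi-channel form of the coupling in \cite{Krishnasamy,Fatale,Atay,Chen}.

\begin{Def}[Coupled Channels]\label{Def:couple}
In each slot, each network lists its $p$ channels in an order fixed before transmission. The $k$-th listed channel is ON if and only if $U_k(t)$ is at most its reliability.
\end{Def}

By exchangeability, this preserves the law of each network. A policy that knows the reliabilities can realize the coupling by sampling $(U_k(t))_{k\le p}$ from its conditional law given the observed outcomes. It can therefore simulate a second network. In particular, any policy can be simulated on the $p$ best channels with no larger ages, so we take $\pi^\star$ to use these channels. We call rank $k$ ON if $U_k(t)\le\mu_{(k)}(t)$.

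For $0\le t\le T$ and a nonnegative integer vector $y$, let $V_t(y)$ be the minimum of $\E[\sum_{s=t}^T|y(s)|\mid\mathcal{E}_t]$ when $y(t)=y$. The states are countable and the actions are finite, so backward induction gives a version of $\pi^\star$ that is optimal from every state. We fix this version. Let $Q_t(z)$ be the minimum over the actions of slot $t$ of $\E[V_t(y(t))\mid\mathcal{E}_t]$ when $z(t)=z$. Then
\[
V_{t-1}(y)=|y|+\E[Q_t(y+\xi(t))\mid\mathcal{E}_{t-1}].
\]
Telescoping gives the usual performance difference identity \cite{KL}:
\begin{equation}\label{Eq:pd}
R(T)=\sum_{t=1}^T\E\big[V_t(y(t))-Q_t(z(t))\big].
\end{equation}
Each term has nonnegative conditional mean given the history before transmission.

The decisions that a policy would make from one initial state can be replayed from any other. We call such a rule a \emph{schedule}. Let $t+D_m$ be the first slot after $t$ in which the schedule serves $m$, or $T+1$ if there is none. By \eqref{Eq:dyn},
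\begin{equation}\label{Eq:affine}
\text{cost from }y=\text{cost from }0+\sum_my_mD_m.
\end{equation}
Let $\Lambda\in[1,T+1]$ be the least constant that bounds $\E[D_m\mid\mathcal{E}_t]$ almost surely under $\pi^\star$, for all $t$, $y$ and $m$. Replaying the optimal schedule for $y$ from $y'$ gives
\begin{equation}\label{Eq:lip}
V_t(y')\le V_t(y)+\Lambda\sum_m(y_m'-y_m)^+.
\end{equation}

We also use the Chernoff bound in its adapted form. If $X_1,\dots,X_n\in[0,1]$ have conditional means at least $a$ given the past, then
\begin{equation}\label{Eq:cher}
\Prob\Big(\sum_iX_i\le na/2\Big)\le e^{-na/8}.
\end{equation}

\section{Proof of Theorem \ref{Thm:main}: Lower Bounds}\label{App:low}
Given a joint policy $\pi$, we build a policy $\hat\pi$ that simulates it, following the idea of \cite{Atay,Chen}. In slot $t$, list first the channels on which $\pi$ sends nonempty sources, with reliabilities $\rho_1\ge\dots\ge\rho_{k'}$. Then $k'\le p(t)$ and $\rho_k\le\nu_k(t)$. The policy $\hat\pi$ puts the same sources on ranks $1,\dots,k'$. On ranks $k'+1,\dots,p(t)$ it puts further sources that are nonempty under $\pi$, and we set $\rho_k=0$ for these ranks. It fills the other ranks arbitrarily.

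Every nonempty source served by $\pi$ is served by $\hat\pi$. By induction, $y^{\hat\pi}(t)\le y^\pi(t)$ coordinatewise. If $k\le p(t)$ and $\rho_k<U_k(t)\le\mu_{(k)}(t)$, the source $m$ on rank $k$ satisfies
\begin{equation}\label{Eq:gap}
y_m^\pi(t)-y_m^{\hat\pi}(t)=z_m^\pi(t)\ge1.
\end{equation}
This event has conditional probability at least $\delta_k(t)$. Since $\pi^\star$ is at least as good as $\hat\pi$, summing over $k$ and $t$ gives $R(T)\ge G$.

Now let $\lambda=1$ and $M/p\le t\le T-M/p$. Then $\xi_m\equiv1$, so $V_t$ is symmetric in the sources. It is also nondecreasing. Let $y_1\ge\dots\ge y_M$ and $y_{M+1}=0$, and take an optimal schedule for $y$. Relabeling the sources does not change its cost from $0$. By \eqref{Eq:affine}, we may thus assume that $\bar D_i=\E[D_i\mid\mathcal{E}_t]$ is nondecreasing in $i$. At most $p$ sources are served per slot, so $\bar D_1+\dots+\bar D_i\ge i^2/(2p)$, and hence $\bar D_i\ge i/(2p)$.

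Setting $y_j$ to zero gives a permutation of $(y_1,\dots,y_{j-1},y_{j+1},\dots,y_M,0)$. Replaying the schedule from this vector shows that $V_t$ drops by at least
\begin{equation}\label{Eq:drop}
\sum_{i\ge j}(y_i-y_{i+1})\frac{i}{2p}=\frac1{2p}\sum_{i=1}^M\min\{y_i,y_j\}.
\end{equation}

By symmetry and monotonicity, some assignment to the selected channels that minimizes the conditional mean of $V_t(y(t))$ uses the $p$ sources of largest gain. At most $p$ sources share any gain value below $t$, so the $i$-th smallest gain is at least $i/p$. The unscheduled sources therefore have total gain at least $(M-p)^2/(2p)$.

Keep this assignment and raise the reliabilities from $\nu_k(t)$ to $\mu_{(k)}(t)$ one at a time. By \eqref{Eq:drop}, step $k$ lowers the conditional mean of $V_t$ by at least $\delta_k(t)(M-p)^2/(4p^2)$. So term $t$ of \eqref{Eq:pd} is at least $\E[\delta(t)](M-p)^2/(4p^2)$. At most $3M/p$ slots were excluded, and each has $\delta(t)\le p$. This proves \eqref{Eq:sat}.

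\section{Proof of Theorem \ref{Thm:main}: Upper Bound}\label{App:up}
\subsection{The Cost of Missed Deliveries}
\begin{lemma}\label{Lem:emu}
Let $\mathcal{M}$ be the set of pairs $(m,t)$ such that $m$ is missed in slot $t$ under Algorithm \ref{alg}. Then $\E|\mathcal{M}|\le4G$ and
\begin{equation}\label{Eq:emu}
R(T)\le6A\;\E\sum_{(m,t)\in\mathcal{M}}z_m^\star(t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $q=1/(6M)$. In each slot a given source claims at most one rank, and it claims each rank with probability $q$.

\emph{Repair time.} By induction from \eqref{Eq:dyn}, $y_m(t)-y_m^\star(t)$ is at most the sum of $z_m^\star(s)$ over the slots $s\le t$ in which $m$ has been missed since it was last cleared. A missed source stays marked until it is cleared. In each slot, a marked source holds a rank with conditional probability at least $pq$. It is thus cleared with conditional probability at least $pq\mu=1/(6A)$. Each miss therefore contributes for at most $6A$ slots in conditional expectation, which gives \eqref{Eq:emu}.

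\emph{Losses.} A \emph{loss} occurs when a rank is ON and its holder is not cleared. Empty holders are always cleared. The $i$-th nonempty holder has a rank $k\ge i$ and a channel of reliability $\nu_i(t)$, where $i\le p(t)$. It suffers a loss with conditional probability $(\mu_{(k)}(t)-\nu_i(t))^+\le\delta_i(t)$. So the expected number of losses is at most $G$.

\emph{Tokens.} At each loss, create a token at the holder. In every later slot, a token at $m$ obeys the following rules, whether or not $m$ is marked.
\begin{itemize}
\item If $m$ claims an ON rank $k$, the token \emph{jumps} to $j_k$.
\item If $m$ claims an OFF rank and is virtually served, the token \emph{stalls}, which means that it remains at $m$.
\item If $m$ makes no claim and is virtually served, the token dies.
\item Otherwise nothing happens to the token.
\end{itemize}
Jumps and stalls are called \emph{moves}. We show by induction that, at the end of each slot, every marked source has a token, and every source missed in that slot has a token that was created or moved in it.

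Let $m=j_k$ be missed, so that rank $k$ is ON. If $m$ holds an ON rank, a token is created at $m$. Otherwise $m$ does not hold rank $k$, and there are two cases. Either another marked source claimed rank $k$, and its token jumps to $m$. Or $m$ is marked and claimed an OFF rank, and its token stalls. Finally, let $m$ remain marked without being missed. It is not virtually served, so its token can leave only if $m$ claims an ON rank. Then $m$ holds that rank without being cleared, and a new token is created at $m$. This completes the induction. It follows that $|\mathcal{M}|$ is at most the number of tokens plus the total number of moves.

\emph{Number of moves.} Consider a token at $m$ at the end of slot $t$. Condition on the history so far, on $\mathcal{E}_T$, and on all the variables $U_k(s)$, $s\le T$. This fixes the whole virtual trajectory and leaves the future claims independent. Let $n_s$ be the number of ON ranks in slot $s$, and put
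\[
w_s=\prod_{t<r\le s}(1-qn_r).
\]
Wherever it is, a live token jumps in slot $s$ with probability $qn_s$. For an ON rank $k$ in slot $s$, let $s'$ be the next slot in which the source $j_k$ of slot $s$ is virtually served, or $T+1$ if there is none. The token can make two further moves only in one of three ways.
\begin{enumerate}
\item The first move is a stall. This requires a claim by $m$ at its first virtual service after $t$, which has probability at most $pq$.
\item The first move is a jump at some $(s,k)$, and the second occurs in slot $s'$. This requires a claim in slot $s'$, so it has probability at most $pq$.
\item The first move is a jump at some $(s,k)$, and the second is a jump before slot $s'$.
\end{enumerate}
The third case has probability at most
\[
\sum_{(s,k)}qw_{s-1}\Big(1-\frac{w_{s'-1}}{w_s}\Big)\le q\sum_{(s,k)}(w_{s-1}-w_{s'-1})\le qM.
\]
The last step holds because the sum telescopes along the virtual services of each source. The total probability is at most $2pq+qM\le1/2$.

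Restarting this argument after every second move, the number $J$ of moves of a token satisfies
\begin{equation}\label{Eq:moves}
\Prob(J\ge2i\mid\text{history up to its creation})\le2^{-i}.
\end{equation}
Its conditional mean is thus at most $\sum_{n\ge1}2^{-\lfloor n/2\rfloor}=3$. Hence $\E|\mathcal{M}|\le4G$.
\end{IEEEproof}

\subsection{Ages under the Optimal Policy}
This subsection concerns $\pi^\star$ only, so we drop the stars. We first bound the mean time until a source is served.

\begin{lemma}\label{Lem:wait}
$\Lambda\le22A+2/\lambda$.
\end{lemma}
\begin{IEEEproof}
All expectations are conditional on $\mathcal{E}_t$. Let $L=\lceil4A\rceil$, and suppose first that $y_m\ge L$. Obtain $y'$ from $y$ by subtracting $L$ from $y_m$. Replaying the optimal schedule for $y$ from $y'$ gives
\begin{equation}\label{Eq:conc}
L\,\E[D_m]\le V_t(y)-V_t(y').
\end{equation}

To bound the right side, run the optimal policy from $y'$. Call a slot \emph{usable} if this run schedules $m$ or a source with gain at most $2A$. In a usable slot, let $j=m$ if $m$ is scheduled, and otherwise let $j$ be such a source. From $y$, follow this run but put $m$ in the place of $j$. Stop at the first usable slot $t+\sigma$ in which that channel is ON, and continue optimally. If there is no such slot, let $t+\sigma=T+1$.

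Before slot $t+\sigma$, the two backlogs differ only by $L$ in coordinate $m$. At the end of that slot, the backlog of the run from $y$ exceeds the other only in coordinate $j$, and by at most $2A$. By \eqref{Eq:lip},
\begin{equation}\label{Eq:steal}
V_t(y)-V_t(y')\le L\,\E[\sigma]+2A\Lambda.
\end{equation}

Let $\sigma'=\min\{\sigma,T-t\}$ and consider slots $t+1,\dots,t+\sigma'$. The expected number of usable slots among them is at most $1/\mu\le A$. In each unusable slot, the run from $y'$ makes at least $p\mu$ services in conditional expectation, all with gain above $2A$. A source has at most $2+\sigma'/(2A)$ such services. Indeed, the second delivers a packet generated after $t$, and each later one advances the generation time by more than $2A$. So the expected number of unusable slots is at most $2A+\E[\sigma']/2$.

It follows that $\E[\sigma']\le6A$ and $\E[\sigma]\le7A$. Now \eqref{Eq:conc} and \eqref{Eq:steal} give $\E[D_m]\le7A+\Lambda/2$.

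For general $y$, wait for the first arrival at $m$ in a slot numbered at least $t+L$. This takes at most $4A+1/\lambda$ slots in expectation. By then, either $m$ has been served, or the horizon has ended, or $y_m\ge L$. Hence $\Lambda\le11A+1/\lambda+\Lambda/2$. Since $\Lambda$ is finite, the lemma follows.
\end{IEEEproof}

Next, an interchange argument shows that a source with a large gain is passed over only if it will be served soon.

\begin{lemma}\label{Lem:pass}
Suppose that in slot $t$ the policy $\pi^\star$ does not schedule $m$, but schedules a source $j$ with $h_j(t)\le z_m(t)-3\Lambda$. Given the history before transmission and the event that $j$ is served, the mean of $D_m$ is at most $\tau_m(t)$. In particular, this situation has probability zero when $\tau_m(t)=0$.
\end{lemma}
\begin{IEEEproof}
Write $D=D_m$. Consider the policy that schedules $m$ in place of $j$ in slot $t$. If that channel is OFF, it continues as $\pi^\star$ at the same cost. If the channel is ON, it simulates $\pi^\star$ and plays its assignments with $m$ and $j$ interchanged through slot $t+D$. It then continues optimally. We condition on the second case and denote the new backlog by $y'$. Only coordinates $m$ and $j$ are affected up to slot $t+D$.

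For $t\le s<t+D$, we have $y_m'(s)\le y_m(s)-z_m(t)$ and $y_j'(s)\le h_j(t)+s-t$. Hence
\[
|y'(s)|-|y(s)|\le-3\Lambda+s-t.
\]
If $t+D\le T$, then $y_j'(t+D)=0$ and $y_m'(t+D)\le\tau_m(t)+D$. The optimality of $\pi^\star$ and \eqref{Eq:lip} give
\[
0\le-3\Lambda\E[D]+\E[D(D-1)/2]+\Lambda\big(\tau_m(t)+\E[D]\big).
\]
Applying the definition of $\Lambda$ at the end of slot $t+i$ gives $\E[(D-i)^+]\le\Lambda\Prob(D>i)$. Summing over $i\ge1$ yields $\E[D(D-1)/2]\le\Lambda\E[D]$. Therefore $\E[D]\le\tau_m(t)$. The last claim holds because $D\ge1$.
\end{IEEEproof}

\begin{lemma}\label{Lem:tail}
There is an absolute constant $C_0$ such that, for all $m$, $t$ and $u\ge1$,
\[
\Prob\big(h_m(t)\ge C_0(A+\kappa u)\big)\le6Me^{-u}.
\]
\end{lemma}
\begin{IEEEproof}
Let $r=\lceil2\kappa\rceil$. Let $B$ be the least multiple of $4$ with $B\ge16u$ and $Br\ge8A$, and put $n=18Br$. Then $n=\mathcal{O}(A+\kappa u)$, and $n\ge3\Lambda$ by Lemma \ref{Lem:wait}. We bound $\Prob(h_m(t)\ge5n)$. As $h_m(t)\le t$, we may assume $t\ge5n$.

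Let $I=\{t-n,\dots,t-1\}$. Call $s\in I$ \emph{open} if $\pi^\star$ schedules $m$ or a source $j$ with $h_j(s)\le z_m(s)-3\Lambda$, and \emph{closed} otherwise. In an open slot, designate the channel of $m$ if $m$ is scheduled, and otherwise that of the first such $j$. An open slot is a \emph{hit} if its designated channel is ON.

Split $I$ into $B$ blocks. Each block consists of three consecutive parts, of lengths $r$, $2r$ and $15r$. Call a block \emph{bad} if one of the following occurs.
\begin{enumerate}
\item Source $m$ has no arrival in the first part.
\item The second part has at least $r$ open slots and no hit.
\item Source $m$ has an arrival in the first part, the second part has a hit, and $m$ is not served in the block.
\end{enumerate}
Given the past, each of the first two events has probability at most $e^{-2}$. For the third, consider the first hit $s$ of the second part. If $m$ is scheduled in slot $s$, it is served. Otherwise Lemma \ref{Lem:pass} applies with $\tau_m(s)<3r$, and Markov's inequality bounds the probability of $D_m>15r$ by $1/5$. So a block is bad with conditional probability less than $1/2$.

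We now consider three events.
\begin{itemize}
\item At least $B/4$ blocks are not bad. By \eqref{Eq:cher}, this fails with probability at most $e^{-B/16}$.
\item If $I$ has at least $Br/4$ closed slots, then more than $M$ services occur in closed slots. Apply \eqref{Eq:cher} to the fraction of ON ranks in each of the first $Br/4$ closed slots, padding with ones if there are fewer. Since $p\mu Br/8\ge M$, this fails with probability at most $e^{-\mu Br/32}\le e^{-B/16}$.
\item $\tau_j(s)<n$ for all $j$ and all $s\in I$. This holds if every source has an arrival in each quarter of $\{t-2n,\dots,t-1\}$. So it fails with probability at most $4Me^{-\lambda n/2}$.
\end{itemize}
All three hold with probability at least $1-6Me^{-u}$. Suppose that they hold and that $h_m(t)\ge5n$.

A service of $m$ in $I$ would give $h_m(t)<2n$, so there is none. Also $z_m(s)>3n$ throughout $I$. A block that is not bad then has no hit in its second part, and so it has more than $r$ closed slots. Thus more than $M$ services occur in closed slots, and some source $j$ is served in two of them. In the later slot $s$, we have $h_j(s)<2n\le z_m(s)-3\Lambda$. This makes $s$ open, a contradiction.
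\end{IEEEproof}

\subsection{Completion of the Proof}
If $G=0$, Lemma \ref{Lem:emu} gives $R(T)=0$. Otherwise we truncate at a logarithmic level, as in \cite{Wang}. Put $u=\ln(eM^2T/G)\ge1$ and $W=C_0(A+\kappa u)$. Integrating Lemma \ref{Lem:tail} gives
\[
\sum_{m,t}\E[(h_m^\star(t)-W)^+]\le6C_0\kappa M^2Te^{-u}\le3C_0\kappa G.
\]
Since $z_m^\star(t)\le h_m^\star(t)$, Lemma \ref{Lem:emu} yields
\[
R(T)\le6A(4GW+3C_0\kappa G)\le42C_0\,\Phi(G).
\]

\section{Proof of Theorem \ref{Thm:tight}}\label{App:tight}
Take $p$ good channels of reliability $2\mu$, and let the others have reliability $\mu$. Let $U_1(t)=\dots=U_N(t)$. All sources generate packets simultaneously, independently over slots, with a probability $\lambda'\in\{\lambda,1\}$ chosen below. The channel policy uses the good channels except in \emph{error slots}, when it uses $p$ other channels.

Error slots will satisfy $t\le T/2$, all sources will be nonempty in them, and they will not depend on the source policy. Thus $G=p\mu\E[K(T)]$. By taking $\varepsilon$ small, we may assume that $T/g$, and hence $T$, is as large as needed.

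We first compute $V_t$. Consider the schedule that sorts the sources by decreasing $y_m$ and visits them cyclically, advancing by $p$ after each ON slot. It minimizes $\sum_my_mD_m$ pathwise. In every interval it also serves the largest possible number of distinct sources. The cost from $0$ is
\[
\sum_{t<r\le s\le T}\xi_1(r)\,\#\{m:m\text{ is not served in }[r,s]\},
\]
so this schedule minimizes both terms of \eqref{Eq:affine}. For $y_1\ge\dots\ge y_M$ we obtain
\[
V_t(y)=V_t(0)+\sum_iy_i\,a_{\lceil i/p\rceil}.
\]
Here $a_i$ is the mean of the time to the $i$-th ON slot of the good channels, capped at $T+1-t$, and $a_0=0$.

As $T-t\to\infty$, we have $a_i-a_{i-1}\to1/(2\mu)$. So for $t\le T/2$ and large $T$, clearing the $p$ largest entries of $z$ lowers $V_t$ by at least $|z|/(4\mu)$. In an error slot, the probability of clearing $p$ entries is $\mu$ instead of $2\mu$. By \eqref{Eq:pd},
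\begin{equation}\label{Eq:err}
R(T)\ge\frac14\,\E\sum_{\text{error slots }t}|z(t)|.
\end{equation}

\textbf{Construction 1.} Let $\lambda'=1$. Make each slot in $(T/4,T/2]$ an error slot by a fresh private coin, with bias chosen so that $G=g$. In the preceding $\lfloor A/4\rfloor$ slots, at most $M/2$ sources are served in expectation. Each of the others has gain at least $A/4$. Hence $\E|z(t)|\ge MA/8$, and \eqref{Eq:err} gives $R(T)\ge A^2g/32$.

\textbf{Construction 2.} Let $L=\lfloor(\kappa/8)\ln(T/g)\rfloor$, and consider the slots $t\le T/2$ that are multiples of $L+1$.
\begin{itemize}
\item If $\mu\le\lambda$, let $\lambda'=1$. Call such a slot eligible if the transmissions of the preceding $L$ slots all failed. This has probability $(1-2\mu)^L$.
\item If $\lambda<\mu$, let $\lambda'=\lambda$. Call such a slot eligible if it has an arrival and the preceding $L$ slots have none. This has probability $\lambda(1-\lambda)^L$.
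\end{itemize}
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the probability is at least $\lambda\sqrt{g/T}$ in both cases. For large $T/g$, the expected number of eligible slots is at least
\[
\Big\lfloor\frac{T}{2L+2}\Big\rfloor\lambda\sqrt{g/T}\ge\frac{g}{p\mu}.
\]
Make each eligible slot an error slot by a private coin, so that $G=g$. In an eligible slot every gain is at least $L+1$. So \eqref{Eq:err} gives $R(T)\ge A\kappa g\ln(T/g)/32$.

Choose the construction with the larger bound. For large $T/g$ we have $\ln(eM^2T/g)\le2\ln(T/g)$, and hence $R(T)\ge\Phi(g)/128$.

\section{Proof of Theorem \ref{Thm:lag}}\label{App:lag}
\textbf{Part (a).} The lower bound is in Corollary \ref{Cor}. For the upper bound we use Algorithm \ref{alg}. Implied constants depend only on $M,p,\lambda,\mu$. Put $H(t)=\max_mh_m^\star(t)$, and note that $H(s)\le H(t)+s-t$ for $s\ge t$.

Charge each miss to a token created or moved in that slot, as in Lemma \ref{Lem:emu}. Consider a token created in slot $t$ that makes $J$ moves and lives for $S$ further slots within the horizon. The misses charged to it have total virtual gain at most $(1+J)(H(t)+S)$.

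Given the past, a live token jumps with probability at least $1/(6A)$ in each slot. By \eqref{Eq:cher}, the probability that it lives for $i$ slots with at most $i/(12A)$ jumps is exponentially small in $i$. By \eqref{Eq:moves}, so is the probability of more than $i/(12A)$ jumps. Thus $J$ and $S$ have bounded conditional second moments, and the conditional mean charge is $\mathcal{O}(H(t))$. The conditional mean number of tokens created in slot $t$ is at most $\delta(t)$. By \eqref{Eq:emu},
\begin{equation}\label{Eq:lag}
R^\circ(T)=\mathcal{O}\Big(\sum_t\E[\delta(t)H(t)]\Big).
\end{equation}

Call a slot \emph{perfect} if every source has an arrival and $U_k(t)\le\mu$ for all $k\le p$. Slots are perfect independently, with probability $\lambda^M\mu^p$, and independently of the side information.

We claim that $H\le2M+3\Lambda$ just after $M$ consecutive perfect slots. The bound is clear for a source that $\pi^\star$ serves in these slots. If $m$ is not served, then it is not scheduled, and some other source $j$ is served twice. In the later of these two slots, $h_j^\star\le M$ and $\tau_m=0$. Lemma \ref{Lem:pass} then gives $h_m^\star<M+3\Lambda$ in that slot, which proves the claim.

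Divide the slots before $t$ into groups of $M$, going backwards, and count slots numbered at most $0$ as perfect. Let $Y_t\le t$ be the index of the first group whose slots are all perfect. The claim and $H(t)\le t$ give $H(t)=\mathcal{O}(Y_t)$. Moreover $\Prob(Y_t>i)\le\rho^i$, where $\rho=\max\{1/2,1-(\lambda^M\mu^p)^M\}$.

Put $i_t=\lfloor\ell_t/M\rfloor$ and $I_t=\lceil3\ln(t+2)/\ln(1/\rho)\rceil$. Then
\[
Y_t\le Y_t\mathbb{I}\{Y_t\le i_t\}+I_t\mathbb{I}\{Y_t>i_t\}+t\,\mathbb{I}\{Y_t>I_t\}.
\]
The first two terms depend only on which of the last $\ell_t$ slots are perfect. By the lag condition they are independent of $\delta(t)$, so
\[
\E[\delta(t)Y_t]\le\E[\delta(t)]\Big(\frac1{1-\rho}+I_t\rho^{i_t}\Big)+\frac{p}{t^2}.
\]
With $c_1=M/\ln(1/\rho)$, the product $I_t\rho^{i_t}$ is bounded. Summing over $t$ in \eqref{Eq:lag} proves part (a).

\textbf{Part (b).} With one source there is only one source policy. Let $L_t=\lceil\frac12\log_2(t+1)\rceil$. Use the worse channel in slot $t$ exactly when the $L_t$ slots preceding slot $t-\ell_t$ exist and all had failed transmissions. Call this event $F_t$. The policy has lag coefficient $c$.

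Every transmission fails with conditional probability at least $1/2$. Hence $\Prob(F_t)\ge2^{-L_t}$ for large $t$, and $\E[K(T)]=\Omega(\sqrt T)$. Given $F_t$, with probability at least $\lambda2^{-\ell_t}$ the last $\ell_t$ transmissions also fail and a packet arrives in slot $t$. In that case $z_1(t)\ge L_t$. By \eqref{Eq:gap},
\[
R^\circ(T)\ge\frac\lambda4\sum_{t=1}^TL_t2^{-\ell_t}\Prob(F_t).
\]
For $T^{1/3}\le t\le T$, we have $L_t2^{-\ell_t}=\Omega((\ln T)^{1-c\ln2})$. The earlier slots contribute only $o(\E[K(T)])$ to $\E[K(T)]=\sum_t\Prob(F_t)$. This proves part (b).

\end{document}
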